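# EXACT UNIMODALITY THRESHOLDS FOR PF-EIS & PF-MT OVER GAUSSIAN AND LOG-CONCAVE PRIOR CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The particle filters PF-EIS and PF-MT rely on the unimodality of a conditional posterior. Vaswani's test for this property is only sufficient, and it needs the likelihood to be log-concave near the predicted state. For any positive, bounded, $C^2$ likelihood, we give a pointwise matrix inequality that is necessary and sufficient for unimodality under all Gaussian priors with a given mean and covariance bound. We do the same for strongly log-concave priors with a given mode. For diagonal Gaussian priors, the corresponding inequality characterizes the absence of non-optimal stationary points. No local log-concavity is assumed, and we obtain formulas for the exact variance thresholds. For a likelihood that factors over $M$ nodes, the log-concave test over all residual bases reduces to $2M$ scalar maximizations. For a prescribed basis, the tests are coNP-hard.

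**Index Terms:** particle filter, posterior unimodality, importance sampling, mode tracking, sensor networks.

## 1. INTRODUCTION

A tracker estimates a hidden Markov state $X_t$ from observations $Y_{1:t}$, given a state transition pdf (STP) and an observation likelihood (OL). A particle filter (PF) does this by importance sampling. One standard proposal for particle $i$ is a Gaussian fitted at the mode of $p(X_t|X^i_{t-1},Y_t)$ [3], but this density may have several modes.

Vaswani [1, 2] therefore splits the state as $[X_{t,s},X_{t,r}]$ and draws $X_{t,s}$ from the STP. The residual part is handled through the conditional posterior $p^{**,i}=p(X_{t,r}|X^i_{t-1},X^i_{t,s},Y_t)$. PF-EIS samples from a Gaussian fitted at its mode, and PF-MT uses the mode itself. Both presuppose that $p^{**,i}$ is unimodal.

The main theorem of [1] guarantees this for a diagonal Gaussian STP. It requires $E=-\log \mathrm{OL}$ to be convex on a region around the predicted state. It then gives a bound $\Delta^*$ on the variances that keeps all stationary points inside this region. The journal version [2], which is the closest work we know of, extends this sufficient condition to strongly log-concave STPs. Another familiar sufficient condition is that the prior's curvature outweigh the negative curvature of $E$ everywhere, as in [6]. Criteria for particular models exist for nonlinear regression [7], Gaussian mixtures [8] and Student-t location posteriors [9]. The general results of [4, 5], which we use, take information about all stationary points as their hypothesis.

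We determine exactly how broad the STP may be. For $E$ of class $C^2$ and bounded below, we prove the following.

- A pointwise test is necessary and sufficient for unimodality under all Gaussian STPs with a given mean and covariance bound. A second test does the same for strongly log-concave STPs (Theorem 1).
- For diagonal Gaussian STPs, a third test is necessary and sufficient for every stationary point to be a global mode. It implies unimodality, and it holds whenever the condition of [1] does (Corollary 1).
- The exact thresholds have explicit variational formulas (Corollary 2). They can exceed $\Delta^*$, and also the global convexity bound, by unbounded factors (Examples 1–3).

Necessity always refers to a class of STPs. An individual STP above the threshold may still give a unimodal posterior.

Asking for unimodality over a whole class follows Ibragimov's strong unimodality [10]. It also parallels the fact that a function is convex if all its linear perturbations are quasiconvex [11]. Here the mode of the prior is fixed, and the resulting condition is much weaker than convexity. The rank-one matrix in our Gaussian test is Krein's minimal positive extension [12], known in optimization as the symmetric rank-one update.

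*Organization:* Sec. 2 proves the characterization and studies its verification. Sec. 3 gives consequences for mode tracking. Sec. 4 contains comparisons and discussion.

## 2. PF-EIS: EXACT CONDITIONS FOR UNIMODALITY

In the model of [1], the tracked quantity is $C_t=C_{t-1}+B_sv_{t,s}+B_rv_{t,r}\in\mathbb R^M$. Here $v_{t,s}\in\mathbb R^K$ has already been sampled, and the STP of $v_{t,r}\in\mathbb R^n$, $n=M-K$, has mode $f^i_r$. Let $\bar C=C^i_{t-1}+B_sv^i_{t,s}+B_rf^i_r$ be the predicted state, and put
$$x=v_{t,r}-f_r^i,\qquad E(x)=-\log p(Y_t\,|\,\bar C+B_rx)+\text{const}.$$

**Assumption 1.** *$E:\mathbb R^n\to\mathbb R$ is $C^2$ and bounded below.*

This is assumed throughout. Nothing else about $E$ is used in Sec. 2.1 or Sec. 3, so $C_t$ may also depend nonlinearly on $v_{t,r}$. In [1, 2], differentiability is required only almost everywhere. We require it everywhere, since a mode at a kink need not be a zero of the gradient.

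Fix a matrix $P\succeq0$, the lower bound on the prior precision. We consider STPs proportional to $\exp[-\frac12x^TPx-D(x)]$. Then $p^{**,i}\propto e^{-L}$, where
$$L=F+D,\qquad F(x)=E(x)+\tfrac12x^TPx. \tag{1}$$
The function $D$ ranges over one of three nested classes.

- **dg:** $D=\frac12x^TAx$ with $A\succ0$ diagonal.
- **G:** $D=\frac12x^TAx$ with $A\succ0$.
- **lc:** $D\in C^2$, $D(0)=0$, $\nabla D(0)=0$, and $\nabla^2D\succeq\mu I$ for some $\mu>0$.

For $P=I/\Delta$, class G gives the Gaussian STPs with covariance $\Sigma_r\prec\Delta I$, and class dg gives the diagonal ones among them. Class lc gives the $C^2$ strongly log-concave STPs with modulus greater than $1/\Delta$. In every case $L(x)\to\infty$ as $|x|\to\infty$.

We call $p^{**,i}$ *unimodal* if every sublevel set $\{L\le\ell\}$ is connected. A disconnected sublevel set splits into two compact pieces, each containing a local minimizer. So a density with only one local maximizer is unimodal. A density with two strict local maximizers is not, since the lower one is isolated in its superlevel set. The definition allows a flat top. We show that below the threshold this cannot occur in class lc, nor in class G when $E$ is real analytic.

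### 2.1. Unimodality of $p^{**,i}$

The idea is to ask which priors make a given point $x$ stationary, and how little curvature they can have there. Write $r=r(x)=-\nabla F(x)$. Define a set $\mathcal R$ and matrices $Q(x)$ as follows, with the convention $0/0=0$ here and below.

| Class | $x\in\mathcal R$ if and only if | $Q(x)$ |
|---|---|---|
| dg | for every $p$, either $r_px_p>0$ or $r_p=x_p=0$ | $\mathrm{diag}(r_p/x_p)$ |
| G | $r^Tx>0$ or $r=x=0$ | $rr^T/(r^Tx)$ |
| lc | $r^Tx>0$ or $r=x=0$ | $0$ |

**Theorem 1 (Exact unimodality test).** *Let Assumption 1 hold. Fix $P\succeq0$ and one of the three classes, and consider the following statements.*

*(a) $\nabla^2F(x)+Q(x)\succeq0$ for all $x\in\mathcal R$.*

*(b) For every $D$ in the class, every stationary point of $F+D$ is a global minimizer.*

*(c) For every $D$ in the class, $p^{**,i}$ is unimodal.*

*For classes G and lc, the three statements are equivalent. For class dg, (a) and (b) are equivalent and imply (c).*

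*If (a) holds for class lc, or holds with $\succ$ for either other class, then for each $D$ in that class $F+D$ has exactly one stationary point, with positive definite Hessian.*

The proof uses three lemmas.

**Lemma 1.** *A point $x$ is stationary for $F+D$ for some $D$ in the class if and only if $x\in\mathcal R$. Every such $D$ has $\nabla^2D(x)\succeq Q(x)$. There are such functions $D_\epsilon$ with $\nabla^2D_\epsilon(x)\to Q(x)$ as $\epsilon\downarrow0$.*

*Proof.* Stationarity means $\nabla D(x)=r$. In class dg this reads $A_{pp}x_p=r_p$. If $x_p\ne0$, it determines $A_{pp}$. If $x_p=0$, it forces $r_p=0$ and leaves $A_{pp}$ free, and we take $A_{pp}=\epsilon$. This proves the lemma for dg.

In the other classes, $x=0$ forces $r=0$, and then $D_\epsilon(y)=\epsilon|y|^2/2$ works. If $x\ne0$, strong convexity forces $r^Tx>0$. Suppose now that $r^Tx>0$. Put $r_\epsilon=r-\epsilon x$, with $\epsilon$ so small that $r_\epsilon^Tx>\epsilon$.

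In class G, $Ax=r$ and the Cauchy–Schwarz inequality give $(r^Tu)^2\le(u^TAu)(r^Tx)$ for all $u$. Thus $A\succeq Q(x)$. The matrices
$$A_\epsilon=\epsilon I+r_\epsilon r_\epsilon^T/(r_\epsilon^Tx) \tag{2}$$
satisfy $A_\epsilon x=r$ and tend to $Q(x)$.

In class lc, the lower bound is trivial. Choose a smooth convex $\chi_\epsilon$ that vanishes on $(-\infty,0]$ and has slope $1$ on $[\epsilon,\infty)$. Then
$$D_\epsilon(y)=\tfrac\epsilon2|y|^2+\chi_\epsilon(r_\epsilon^Ty) \tag{3}$$
has $\nabla D_\epsilon(x)=r$ and $\nabla^2D_\epsilon(x)=\epsilon I$. ∎

The next lemma is known. Both parts follow from the mountain pass theorem.

**Lemma 2.** *Let $L\in C^2(\mathbb R^n)$ tend to $\infty$ at infinity.*

1. *[4] If $\nabla^2L\succ0$ at every stationary point, then $L$ has exactly one stationary point, its global minimizer.*
2. *[5] If every stationary point is a global minimizer, then all sublevel sets of $L$ are connected.*

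**Lemma 3.** *Suppose (c) holds for class G or lc. Then $\{F+D\le\ell\}\cap V$ is connected for every $D$ in the class, every $\ell$ and every linear subspace $V$.*

*Proof.* For $j\ge1$, the function $D+j\,\mathrm{dist}(\cdot,V)^2$ is in the class. Hence the sets $\{F+D+j\,\mathrm{dist}(\cdot,V)^2\le\ell\}$ are compact and connected. They decrease to $\{F+D\le\ell\}\cap V$, and a decreasing intersection of compact connected sets is connected. ∎

*Proof of Theorem 1.* Lemma 2(2) gives (b)⇒(c). Under the hypotheses of the last assertion, Lemma 1 shows that the Hessian of $F+D$ is positive definite at every stationary point, so Lemma 2(1) proves that assertion. This also proves (a)⇒(b) for class lc.

**(b)⇒(a).** Each $x\in\mathcal R$ minimizes $F+D_\epsilon$, so $\nabla^2F(x)+\nabla^2D_\epsilon(x)\succeq0$. Let $\epsilon\downarrow0$.

**(a)⇒(b) for dg and G.** Let $m$ be a stationary point of $L=F+\frac12x^TAx$. To remove degeneracy, we add a penalty in the lifted variable $xx^T$ familiar from semidefinite relaxation. Let $N(x)=xx^T-mm^T$ in class G, and let $N(x)$ be the diagonal part of this matrix in class dg. Put $\Phi=\frac14\|N\|_{\rm Frob}^2$. Differentiation gives
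$$\nabla\Phi=N(x)x,\qquad\nabla^2\Phi=N(x)+J(x),$$
where $J=|x|^2I+xx^T$ in class G and $J=2\,\mathrm{diag}(x_p^2)$ in class dg.

Take $\epsilon>0$ with $\epsilon|m|^2<\lambda_{\min}(A)$, and let $x$ be any stationary point of $L+\epsilon\Phi$. The matrix $A'=A+\epsilon N(x)$ is positive definite, is diagonal in class dg, and satisfies $A'x=r(x)$. By Lemma 1, $x\in\mathcal R$ and $A'\succeq Q(x)$. Now
$$\nabla^2(L+\epsilon\Phi)(x)=[\nabla^2F(x)+Q(x)]+[A'-Q(x)]+\epsilon J(x).$$
All three terms are positive semidefinite. The sum of the last two is positive definite. Indeed, in class G we have $J\succ0$ if $x\ne0$, and $Q=0$ if $x=0$. In class dg the same alternative holds in each coordinate.

By Lemma 2(1), $L+\epsilon\Phi$ has a single stationary point, its global minimizer. This point is $m$, because $\nabla\Phi(m)=0$. Thus $L(m)\le L(y)+\epsilon\Phi(y)$ for all $y$. Let $\epsilon\downarrow0$.

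**(c)⇒(b) for G and lc.** Let $m$ be a stationary point of $L=F+D$. Adding a sufficiently small quadratic form of any signature to $D$ keeps it in the class. So Lemma 3 applies to $L$ and to all such perturbations. In particular, they are quasiconvex on every line through $0$.

Suppose first that $m=0$. Fix $y\ne0$ and put $\phi(t)=L(ty)$. Quasiconvexity excludes a strict local maximum, so $\phi''(0)\ge0$. Then $\phi+\epsilon t^2$ has a strict local minimum at $0$, which is global by quasiconvexity. Letting $\epsilon\downarrow0$ gives $L(y)\ge L(0)$.

Now let $m\ne0$ and put $\phi(t)=L(tm)$. The quasiconvex function $\phi+\epsilon t^2$ has positive derivative at $1$, so its minimum over $[1,\infty)$ is at $1$. Likewise, the minimum of $\phi-\epsilon t^2$ over $(-\infty,1]$ is at $1$. Letting $\epsilon\downarrow0$ gives
$$L\ge L(m)\quad\text{on the line }\mathbb Rm. \tag{4}$$

Suppose that $L(y)<L(m)$ for some $y$. By (4), $V=\mathrm{span}(m,y)$ is a plane. Choose linear functionals $\alpha,\beta$ with $\alpha(m)=\beta(y)=1$ and $\alpha(y)=\beta(m)=0$. For a small $\epsilon>0$, put
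$$\tilde L(x)=L(x)+\epsilon\,\alpha(x)\beta(x).$$
This function agrees with $L$ at $y$ and on $\mathbb Rm$. For small $s>0$,
$$\tilde L(m-sy)=L(m)-\epsilon s+o(s)<L(m).$$
Put $\ell=\max\{\tilde L(y),\tilde L(m-sy)\}<L(m)$. The set $\{\tilde L\le\ell\}\cap V$ misses $\mathbb Rm$ by (4). It contains $y$ and $m-sy$, which lie on opposite sides of this line. This contradicts Lemma 3. ∎

**Remark 1.** In class dg, (c) does not imply (b). Take $P=0$ and $E(x)=h(z)$ with $z=(x_1^2,x_2^2)$. Let $h\ge0$ be a nonzero smooth bump, radially nonincreasing about its center and supported in the open positive quadrant. Then $L=h(z)+a^Tz$ with $a_1,a_2>0$. At a nonzero stationary point, $x\mapsto z$ is a local diffeomorphism and $\nabla h=-a\ne0$. There $h$ has negative second derivative along the tangent to its level circle. So $0$ is always the only local minimizer, although other stationary points exist for suitable $a$.

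From now on write $g=-\nabla E(x)$ and $H=\nabla^2E(x)$. Define
$$\mathcal S=\{x: g^Tx>0\text{ or }g=x=0\},\qquad \mathcal S_{\rm dg}=\{x:\ \forall p,\ g_px_p>0\text{ or }g_p=x_p=0\}.$$
For $x\in\mathcal S_{\rm dg}$, put $\gamma_p=x_p/g_p$.

**Corollary 1 (The theorem of [1]).** *Let $\Sigma_r=\mathrm{diag}(\Delta_1,\dots,\Delta_n)$. Let $\mathcal R_{LC}$ be any set on which $H\succeq0$, and put $\mathcal G=\mathcal S_{\rm dg}\setminus\mathcal R_{LC}$. If*
$$\inf_{x\in\mathcal G}\max_p(\gamma_p-\Delta_p)>0, \tag{5}$$
*then (a) holds with $\succ$ in class dg for some diagonal $P\prec\Sigma_r^{-1}$. Hence $p^{**,i}$ has exactly one stationary point.*

*Proof.* Take $\eta>0$ below the infimum in (5), and let $P=\mathrm{diag}(1/(\Delta_p+\eta))$. If $x\in\mathcal R$, then $x\in\mathcal S_{\rm dg}$ and $\gamma_p<\Delta_p+\eta$ for all $p$. Thus $x\notin\mathcal G$, so $x\in\mathcal R_{LC}$ and $\nabla^2F(x)\succeq P\succ0$. ∎

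Condition (5) is condition (4) of [1], and the bound given there is $\Delta^*=\inf_{\mathcal G}\max_p\gamma_p$. Here $\mathcal R_{LC}$ need not be connected, and it need not contain $0$ or a minimizer of $E$.

For each class, define the *threshold* $\Delta_{\rm dg}$, $\Delta_{\rm G}$ or $\Delta_{\rm lc}$ as the supremum of those $\Delta$ for which (a) holds with $P=I/\Delta$. It is $0$ if there is no such $\Delta$. The set of STPs allowed at $\Delta$ is the union of those allowed at smaller values. By (b), therefore, (a) holds exactly when $\Delta$ is at most the threshold.

Let $\kappa(x)=\max\{0,-\lambda_{\min}(H)\}$, and let $\Delta_{\rm cvx}=1/\sup\kappa$ be the global convexity bound. Nesting of the classes and Corollary 1 give
$$\Delta_{\rm cvx}\le\Delta_{\rm lc}\le\Delta_{\rm G}\le\Delta_{\rm dg},\qquad\Delta^*\le\Delta_{\rm dg}. \tag{6}$$

For $x\in\mathcal S$ and $u\in\mathbb R^n$, put
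$$\delta=-u^THu-\frac{(g^Tu)^2}{g^Tx},\qquad w=u-\frac{g^Tu}{g^Tx}\,x .$$
Let $\mathcal W$ be the set of all matrices
$$W=\frac{xx^T}{g^Tx}+\frac{ww^T}{\delta}$$
obtained from pairs $(x,u)$ with $\delta>0$. These have rank at most two.

**Corollary 2 (Exact thresholds).** *Let $\bar\Sigma\succ0$. All Gaussian STPs with mean $f_r^i$ and $\Sigma_r\prec\bar\Sigma$ give a unimodal $p^{**,i}$ if and only if no $W\in\mathcal W$ satisfies $W\prec\bar\Sigma$. All those with $\mathrm{trace}(\Sigma_r)<T$ do so if and only if $T\le\inf_{\mathcal W}\mathrm{trace}(W)$. Moreover, with $\inf\emptyset=\infty$,*
$$\Delta_{\rm G}=\inf_{W\in\mathcal W}\lambda_{\max}(W),\qquad \Delta_{\rm lc}=\inf_{x\in\mathcal S,\ \kappa(x)>0}\max\Big\{\frac{|x|^2}{g^Tx},\frac1{\kappa(x)}\Big\},$$
$$\Delta_{\rm dg}=\inf_{x\in\mathcal S_{\rm dg},\ u:\,\delta'>0}\max\Big\{\max_p\gamma_p,\ \frac1{\delta'}\sum_{p:\,x_p=0}u_p^2\Big\},\qquad\delta'=-u^THu-\sum_{p:\,x_p\ne0}\frac{u_p^2}{\gamma_p}.$$

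*Proof.* Apply Theorem 1 and Lemma 1 with $P=\bar\Sigma^{-1}$. Unimodality fails for some STP in class G if and only if there are $0\prec\Sigma\prec\bar\Sigma$, $x$ and $u$ with
$$\Sigma g=x,\qquad u^T(H+\Sigma^{-1})u<0. \tag{7}$$
If $\Sigma g=x$, then $x\in\mathcal S$ and $x^T\Sigma^{-1}w=g^Tw=0$. The inequality in (7) then reads $w^T\Sigma^{-1}w<\delta$.

Given (7), we have $\delta>0$, and Bessel's inequality for the inner product defined by $\Sigma^{-1}$ yields
$$\bar\Sigma\succ\Sigma\succeq\frac{xx^T}{x^T\Sigma^{-1}x}+\frac{ww^T}{w^T\Sigma^{-1}w}\succeq W.$$

Conversely, let $W\prec\bar\Sigma$, and let $\Pi$ be the orthogonal projection onto $g^\perp$. For small $\epsilon>0$, the matrix $\Sigma=W+\epsilon\Pi$ satisfies $0\prec\Sigma\prec\bar\Sigma$ and $\Sigma g=x$. If $w\ne0$, then $\Sigma\succeq(1/\delta+\epsilon/|w|^2)ww^T$, so $w^T\Sigma^{-1}w<\delta$. The last inequality is trivial if $w=0$. Thus (7) holds, and the first assertion is proved.

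Taking $\bar\Sigma=\Delta I$ gives $\Delta_{\rm G}$. The two directions of the trace statement follow by taking $\bar\Sigma=W+\epsilon I$ and $\bar\Sigma=\Sigma_r+\epsilon I$.

Finally, let $P=I/\Delta$, so that $r=g-x/\Delta$. In class lc, (a) fails exactly when some $x\in\mathcal S$ has $|x|^2/g^Tx<\Delta$ and $\kappa(x)>1/\Delta$. In class dg, it fails exactly when some $x\in\mathcal S_{\rm dg}$ and $u$ have $\max_p\gamma_p<\Delta$ and $\sum_{x_p=0}u_p^2/\Delta<\delta'$. ∎

**Corollary 3 (Changing the residual basis).** *Let $2\le d\le n$. In classes G and lc, the threshold of $E$ is the infimum of the thresholds of its restrictions to $d$-dimensional linear subspaces. Also, $\Delta_{\rm G}$ is the infimum of $\Delta_{\rm dg}$ over all orthonormal bases of $\mathbb R^n$.*

*Proof.* Let $\Pi_V$ be the orthogonal projection onto a subspace $V$. A function $D$ in the class on $V$ extends to $D(\Pi_Vx)+|x-\Pi_Vx|^2$, which is in the class on $\mathbb R^n$. So (c) passes to every $V$ by Lemma 3. If (a) fails at $x$ in a direction $u$, then it fails on every subspace containing $x$ and $u$, since $r^Tx$, $r^Tu$ and $u^T\nabla^2F\,u$ are unchanged. The last claim follows from (b), because every covariance is diagonal in some orthonormal basis. ∎

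### 2.2. Verification of Unimodality

The bound $\Delta^*$ is evaluated in [1, 2] on a grid in $\mathbb R^n$. Suppose the OL factors over the nodes, as in the sensor networks of those papers:
$$-\log p(Y_t\,|\,\bar C+x)=\sum_{p=1}^Me_p(x_p)+\text{const},\qquad x\in\mathbb R^M, \tag{8}$$
with each $e_p$ of class $C^2$ and bounded below. Define
$$\psi_p(t)=-te_p'(t)-t^2/\Delta,\qquad b_p=\sup_t\psi_p(t),\qquad d_p=\sup\{\psi_p(t):e_p''(t)<-1/\Delta\}.$$

**Proposition 1.** *The function (8) on $\mathbb R^M$ has $\Delta\le\Delta_{\rm lc}$ if and only if*
$$d_q+\sum_{p\ne q}b_p\le0\quad\text{for every }q\text{ with }\inf e_q''<-1/\Delta. \tag{9}$$
*Fix $\bar C$ and $2\le n\le M$. Then (9) is necessary and sufficient for $p^{**,i}$ to be unimodal for all $B_r$ with $n$ orthonormal columns and all STPs of class lc with $P=I/\Delta$.*

*Proof.* We have $r^Tx=\sum_p\psi_p(x_p)$ and $\nabla^2F=\mathrm{diag}(e_p''(x_p)+1/\Delta)$. So (9) fails exactly when (a) fails at a point with $r^Tx>0$. If (a) fails at $x=r=0$, then some $q$ has $e_q'(0)=0$ and $e_q''(0)<-1/\Delta$. Then $\psi_q(t)>0$ for small $t\ne0$, so $d_q>0$. Since every $b_p\ge0$, (9) fails in this case too. The second assertion follows from Corollary 3. ∎

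**Example 1 (Computing $\Delta_{\rm lc}$ for failing sensors).** Take one sensor per node, with unit Gaussian noise and uniform output on failure, as in Example 1 of [2]. Take $K=0$, and let all readings lie in the support of the failure density. If $y_p$ is the reading minus its prediction, then
$$e_p(t)=\rho(t-y_p),\qquad\rho(s)=-\log\big(e^{-s^2/2}+e^{-\tau^2/2}\big).$$
Large $\tau$ corresponds to a low failure density.

Let $\tau\to\infty$ with $M$ fixed. Suppose $y_p$ is fixed and nonzero on a set $\mathcal I$ of at least two working sensors, and $|y_p|/\tau^3\to\infty$ for $p\notin\mathcal I$. We claim that
$$\Delta_{\rm lc}\sim\frac{\tau^2}{\Lambda},\qquad\Lambda=\frac14\Big(\sum_{p\in\mathcal I}y_p^2-\min_{p\in\mathcal I}y_p^2\Big). \tag{10}$$

To prove this, put $1/\Delta=\xi/\tau^2$ with $\xi>0$ fixed, and let $\omega(s)=(1+e^{(s^2-\tau^2)/2})^{-1}$. Then
$$\rho'=s\omega,\qquad\rho''=\omega-s^2\omega(1-\omega),\qquad\psi_p(t)=t(y_p-t)\,\omega(t-y_p)-\xi t^2/\tau^2.$$
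If $\rho''(s)<-1/\Delta$, then $s^2e^{(s^2-\tau^2)/2}>1$ and $s^2e^{(\tau^2-s^2)/2}>\xi/\tau^2$. Hence $|s|/\tau\to1$ uniformly on the set of such $s$.

*Working sensors.* We have $\psi_p\le y_p^2/4$ and $\psi_p(y_p/2)\to y_p^2/4$, so $b_p\to y_p^2/4$. On the set defining $d_p$, eventually $t(y_p-t)<0$, so $d_p\le-\xi+o(1)$. At a point where $\omega=\tau^{-3}$, we have $\rho''\sim-1/\tau$, which is eventually below $-1/\Delta$, and $\psi_p\to-\xi$. Thus $d_p\to-\xi$.

*Failed sensors.* For $|t-y_p|\le2\tau$, we have $\psi_p\le2\tau|t|-\xi t^2/\tau^2\to-\infty$ uniformly, so $d_p\to-\infty$. Elsewhere $|\rho'|\le e^{-\tau^2}$ for large $\tau$, so $\psi_p\le\tau^2e^{-2\tau^2}/(4\xi)$. Thus $b_p\to0$.

The largest left side in (9) therefore tends to $\Lambda-\xi$, which proves (10).

In comparison, $\rho''(\tau)=\frac12-\frac{\tau^2}4$ gives $\Delta_{\rm cvx}=O(\tau^{-2})$. The theorems of [1, 2] do not apply once a sensor has failed, since then $e_p''(0)<0$.

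For one prescribed residual basis, the problem is hard even with a factorized OL.

**Proposition 2.** *In (8), let $e_p(t)=t^6/6-t^4/2$. Let $K=1$, and let $B_r$ be an orthonormal basis of $a^\perp$. Given a positive integer vector $a$ and a rational $\Delta$ in binary, it is coNP-hard to decide whether $p^{**,i}$ is unimodal for the Gaussian STP with $\Sigma_r=\Delta I$. For each of the three classes, it is also coNP-hard to decide whether $\Delta$ is at most the threshold.*

*Proof.* Deciding whether $a^T\sigma=0$ for some nonzero $\sigma\in\{0,\pm1\}^M$ is the NP-complete equal-subset-sum problem [13]. Put $\eta=1/(16M|a|^2)$, $\Delta=1/(1-\eta)$ and $P=I/\Delta$. Then $F$ is the restriction to $a^\perp$ of $\sum_p\varphi(x_p)$, where
$$\varphi'(t)=t\big[(t^2-1)^2-\eta\big].$$

Suppose $\sigma$ exists. The function $\varphi$ has strict local minima at $0$ and $\pm t_+$, where $t_+=(1+\sqrt\eta)^{1/2}$. So $0$ and $t_+\sigma$ are strict local minimizers of $F$, and $e^{-F}$ is not unimodal. The same holds with $\eta/2$ in place of $\eta$, so all three thresholds are below $\Delta$.

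Suppose no $\sigma$ exists. We claim that $x^T\nabla F(x)>0$ for all nonzero $x\in a^\perp$. Otherwise some such $x$ has $\sum_px_p^2(x_p^2-1)^2\le\eta|x|^2$. Let $\sigma$ be a nearest point of $\{0,\pm1\}^M$ to $x$. Since $|t(t^2-1)|\ge\frac34\mathrm{dist}(t,\{0,\pm1\})$,
$$|x-\sigma|\le\tfrac43\sqrt\eta\,|x|\le|x|/3.$$
Hence $\sigma\ne0$ and $|x|\le\frac32\sqrt M$. It follows that $|a^T\sigma|\le2|a|\sqrt{\eta M}=\frac12$. So the integer $a^T\sigma$ is zero, a contradiction.

Thus $F$ has only the stationary point $0$, and $e^{-F}$ is unimodal. Also $\mathcal R=\{0\}$ and $\nabla^2F(0)\succ0$, so (a) holds in all three classes. ∎

## 3. PF-MT: MODE TRACKING BELOW THE THRESHOLD

PF-EIS samples from $\mathcal N(m,\Sigma_{IS})$, where $m$ is the mode and $\Sigma_{IS}=[\nabla^2L(m)]^{-1}$. PF-MT replaces this sample by $m$. In [1] the replacement is justified by $\mathrm{trace}(\Sigma_{IS})\le\mathrm{trace}(\Sigma_r)$, which rests on convexity of $E$ at $m$. Our tests give substitutes without that assumption. Write $|y|_A^2=y^TAy$.

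**Theorem 2 (Growth away from the mode).** *Let Assumption 1 hold, and let $m$ be a stationary point of $L=F+D$.*

1. *Suppose (a) holds for class G, and $D=\frac12x^TAx$ with $A\succ0$. Then for all $y$,*
$$L(y)-L(m)\ge\tfrac12\min_{t\in\mathbb R}|y-tm|_A^2.$$
*The modes form a segment, which is a single point if $E$ is real analytic. At most one eigenvalue of $\nabla^2L(m)$ is below $\lambda_{\min}(A)$.*

2. *Suppose (a) holds for class lc, and $D$ is in that class with $\nabla^2D\succeq A\succ0$. Then $\nabla^2L(m)\succeq A$, and for all $y$,*
$$L(y)-L(m)\ge\tfrac14|y-m|_A^2.$$

*Proof.* Put $r=\nabla D(m)$. By (b), $m$ minimizes $F+D_\epsilon$ for the functions of Lemma 1. Letting $\epsilon\downarrow0$ in (2) or (3) gives
$$F(y)+U(y)\ge F(m)+U(m)\quad\text{for all }y. \tag{11}$$
Here $U(y)=\frac12y^TQ(m)y$ in class G, and $U(y)=\max\{r^Ty,0\}$ in class lc. If $m=0$, the same argument gives (11) with $U=0$.

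In class G we have $r=Am$ and $(A-Q(m))m=0$. So (11) gives
$$L(y)-L(m)\ge\tfrac12y^T(A-Q(m))y=\tfrac12\min_t|y-tm|^2_A.$$
All modes therefore lie in $\mathbb Rm$. They form a compact connected set, hence a segment. If $E$ is analytic and the segment has positive length, then $L$ is constant on a line, which is impossible. Second-order expansion at $m$ gives $\nabla^2L(m)\succeq A-Q(m)$. The eigenvalue claim follows because $Q(m)$ has rank at most one.

In class lc, (a) gives $\nabla^2L(m)\succeq\nabla^2D(m)\succeq A$. Note that $r^Tm\ge0$. If $r^Ty\ge0$, then (11) gives
$$L(y)-L(m)\ge D(y)-D(m)-r^T(y-m)\ge\tfrac12|y-m|_A^2.$$
If $r^Ty<0$, it gives
$$L(y)-L(m)\ge D(y)+[r^Tm-D(m)]\ge\tfrac12|y|_A^2+\tfrac12|m|_A^2\ge\tfrac14|y-m|_A^2.\qquad∎$$

**Remark 2.** Let the STP be Gaussian with $\Sigma_r\preceq\theta\Delta I$, where $\theta<1$ and $\Delta\le\Delta_{\rm lc}$ is finite. Part 2 applies with $A=\Sigma_r^{-1}-I/\Delta\succeq(1-\theta)\Sigma_r^{-1}$, so $\Sigma_{IS}\preceq\Sigma_r/(1-\theta)$. By Markov's inequality, the PF-EIS sample is farther than $\varepsilon$ from $m$ with probability at most $\mathrm{trace}(\Sigma_r)/((1-\theta)\varepsilon^2)$.

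## 4. COMPARISONS AND DISCUSSION

**Example 2 (No variance restriction at all).** Let $E(x)=\frac k2\log(1+|x-y|^2)$ on $\mathbb R^n$, with $k>0$ and $y\ne0$. This includes multivariate Student-t likelihoods. With $z=y-x$ and $\zeta=|z|$,
$$g=\frac{kz}{1+\zeta^2},\qquad H=\frac k{1+\zeta^2}\Big(I-\frac{2zz^T}{1+\zeta^2}\Big).$$
Thus $\Delta_{\rm cvx}=8/k$, and the theorems of [1, 2] do not apply when $|y|>1$.

Apply the class G test with $P=0$. Only the eigenvalue along $z$ can be negative, so (a) reads
$$1+\frac{\zeta^2}{z^Tx}\ge\frac{2\zeta^2}{1+\zeta^2}\quad\text{whenever }z^Tx>0.$$
For given $\zeta$, the largest value of $z^Tx$ is $\zeta(|y|-\zeta)$. The test therefore becomes $|y|(\zeta^2-1)\le2\zeta^3$ for $0<\zeta<|y|$. The minimum of $2\zeta^3/(\zeta^2-1)$ over $\zeta>1$ is $3\sqrt3$, attained at $\zeta=\sqrt3$. Hence, in every dimension,
$$\Delta_{\rm G}=\infty\iff|y|\le3\sqrt3.$$
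For $1<|y|\le3\sqrt3$, Corollary 2 gives $\Delta_{\rm lc}<\infty$. So the rank-one term in the Gaussian test cannot be dropped.

**Example 3 (Loss when [1] does apply).** Consider the multimodal OL with
$$E(x)=\tfrac12(x_1+x_2-b)^2-\cos(x_1-x_2),\qquad b>\pi.$$
The local convexity hypothesis of [1] holds, with $\mathcal R_{LC}=\{|x_1-x_2|\le\pi/2\}$. For small $t>0$, the point $x=(\pi+t,t)$ lies in $\mathcal G$ and has $g=(b-\pi-2t)(1,1)$. So $\Delta^*\le\pi/(b-\pi)$, which tends to $0$ as $b\to\infty$. By (6), all three exact thresholds are at least $\Delta_{\rm cvx}=1/2$.

Two questions remain. First, for diagonal STPs in one fixed basis, we characterize the absence of non-optimal stationary points. Remark 1 shows that unimodality alone can persist beyond that threshold, and we do not have a pointwise test for this weaker property. Second, our results concern the shape of $p^{**,i}$ for one particle at one time. They do not bound the error that mode tracking accumulates over time.
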